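# Minimax Estimation of the Common Structure of Multiple Precision Matrices: A Staircase of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of several precision matrices, known as their common structure, can be estimated at the pooled-sample rate when the matrices are very similar (Lee and Liu, 2015). This article asks how much a large number of groups can help when they are not. We consider $G$ Gaussian groups of size $n$ in dimension $p$, where $\log p\le n\le p^{1-\epsilon}$ and $G$ is at most polynomial in $p$. The precision and covariance matrices have bounded matrix $l_1$ norms, and the unique structures have average norm at most $h$. Throughout this range we determine the minimax elementwise $l_\infty$ rate within a factor $\log p$. As a function of $G$, the rate is a staircase whose $k$th plateau has height $h(\log p/n)^{1-2^{-k}}$, so the successive exponents are $1/2,3/4,7/8,\ldots$. Away from the ends of the plateaus, these heights are sharp up to constants. We also show that the similarity condition of Lee and Liu is necessary for the pooled-sample rate, and that polynomials of degree $O(\log p)$ in each group's data cannot descend below the first plateau.

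**Keywords:** common structure, high dimension, joint estimation, minimax lower bound, precision matrix

## 1. Introduction

Precision matrices encode conditional dependence in Gaussian models, and their estimation in high dimensions has been studied extensively. For a single population, Cai et al. (2011) showed that the CLIME estimator has elementwise error of order $(\log p/n)^{1/2}$ when the matrix $l_1$ norm of the precision matrix is bounded. Janková and van de Geer (2015) studied bias correction, and Ren et al. (2015) and Cai, Liu and Zhou (2016) established minimax rates under sparsity.

When the data come from several related populations, joint estimation can be more accurate. See for example Guo et al. (2011), Danaher et al. (2014) and Cai, Li, Liu and Xie (2016). Lee and Liu (2015) wrote each of $G$ precision matrices as their average $M$ plus a unique structure $R^{(g)}$. Their estimator, JEMP, recovers $M$ at the pooled rate $\{\log p/(nG)\}^{1/2}$ provided that the matrix $l_1$ norms of the $R^{(g)}$ sum to $O(G^{1/2})$.

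Later work supplies lower bounds for related targets. Li et al. (2023) and Zhao et al. (2024) considered transfer to one population. Sun and Xia (2024) used the decomposition into common and unique structures and obtained minimax rates for losses that aggregate the errors of the individual matrices. For $M$ itself, with $s$ nonzero entries per column and $n\gtrsim s^2\log p$, their Proposition 1 gives the elementwise bound $\{\log p/(nG)\}^{1/2}+s\log p/n$. The second term is a bias that does not decrease with $G$.

These results leave open whether additional groups can make up for a lack of similarity. In this article, we answer the question for Gaussian data with $\log p\le n\le p^{1-\epsilon}$ and polynomially many groups. Let $h$ bound the average norm of the unique structures. The pooled rate is attainable if and only if $h=O(G^{-1/2})$. For larger $h$, the minimax error stalls at $h(\log p/n)^{1/2}$ until $Gh^2$ is nearly $p/n$.

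If the covariance matrices also have bounded matrix $l_1$ norms, the error then resumes its decrease. It stalls again at $h(\log p/n)^{3/4}$, later at $h(\log p/n)^{7/8}$, and so on. We locate every plateau and prove upper and lower bounds that agree within a factor $\log p$ everywhere. To our knowledge, neither these exponents nor an improvement on the first plateau for this class has been obtained before.

Our estimator uses higher-order bias corrections in the spirit of Robins et al. (2008). Kong and Valiant (2018) used polynomial corrections for a functional of an unknown inverse covariance matrix, and the powers of $p/n$ in our variance bound already appear in their work. Our lower bound extends the single hidden sparse vector of Ren et al. (2015) to a chain of hidden vectors. The new exponents come from a square-root recursion, which governs both the bias of the estimator and the sparsity levels along the chain.

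Section 2 reviews JEMP and introduces the new estimator. Section 3 states the minimax results, and Section 4 gives a computational lower bound. Section 5 describes the least favorable examples. All proofs are in the Appendix.

## 2. Methodology

For $g=1,\ldots,G$, let $x_1^{(g)},\ldots,x_n^{(g)}$ be independent $N(0,\Sigma^{(g)})$ vectors in $\mathbb R^p$, independent across groups. Unknown means can be removed by an orthogonal transformation at the cost of one observation per group. Define

$$
\Omega^{(g)}=(\Sigma^{(g)})^{-1},\qquad M=\frac1G\sum_{g=1}^G\Omega^{(g)},\qquad R^{(g)}=\Omega^{(g)}-M .
$$

Vector norms are written $|x|_1$, $|x|_2$ and $|x|_\infty$. For a matrix $X$, the symbols $\|X\|_1$ and $|X|_\infty$ denote elementwise norms, $\|X\|_{L_1}$ is the largest absolute column sum, and $\|X\|_2$ is the spectral norm. We often use $|XYZ|_\infty\le\|X^{\rm T}\|_{L_1}|Y|_\infty\|Z\|_{L_1}$, and $\|X\|_2\le\|X\|_{L_1}$ for symmetric $X$. Put $\lambda=(\log p/n)^{1/2}$.

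We consider two classes of $G$-tuples of positive definite matrices:

$$
\mathcal U(h)=\Big\{\max_g\|\Omega^{(g)}\|_{L_1}\le C_M,\ \ \max_g|\Sigma^{(g)}|_\infty\le C_M,\ \ \frac1G\sum_g\|R^{(g)}\|_{L_1}\le h\Big\},
$$

$$
\mathcal V(h)=\mathcal U(h)\cap\Big\{\max_g\|\Sigma^{(g)}\|_{L_1}\le C_M\Big\}.
$$

Theorem 2 of Lee and Liu (2015) corresponds to $\mathcal U(h)$ with $h$ of order $G^{-1/2}$. The value $h=2C_M$ imposes no similarity at all. The additional norm in $\mathcal V(h)$ is the one used by Ravikumar et al. (2011).

With $\hat\Sigma^{(g)}=n^{-1}\sum_i x_i^{(g)}x_i^{(g)\rm T}$, JEMP minimizes $\|\hat M\|_1+\nu\sum_g\|\hat R^{(g)}\|_1$ subject to $\sum_g\hat R^{(g)}=0$ and

$$
\Big|\frac1G\sum_g\{\hat\Sigma^{(g)}(\hat M+\hat R^{(g)})-I\}\Big|_\infty\le\lambda_1,\qquad \max_g|\hat\Sigma^{(g)}(\hat M+\hat R^{(g)})-I|_\infty\le\lambda_2. \tag{1}
$$

Our estimator keeps one average constraint and $G$ individual constraints, but strengthens the individual ones. For symmetric $X$, let $X_{TT}$ be the principal submatrix indexed by $T$, and define

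$$
\|X\|_*=\max_{1\le|T|\le2\lceil\lambda^{-2}\rceil}|T|^{-1/2}\|X_{TT}\|_2 .
$$

Fix $k\ge2$. Split each group into $2k-1$ folds of size $\lfloor n/(2k-1)\rfloor$, with sample covariance matrices $S_0^{(g)},\ldots,S_{2k-2}^{(g)}$. As a pilot, take a tuple $(P^{(g)})\in\mathcal V(h)$ whose inverses $\tilde\Sigma^{(g)}$ satisfy

$$
\Big|\frac1G\sum_g(\tilde\Sigma^{(g)}-S_0^{(g)})\Big|_\infty\le C_1\lambda G^{-1/2},\qquad \max_g\|\tilde\Sigma^{(g)}-S_0^{(g)}\|_*\le C_1\lambda, \tag{2}
$$

where $C_1$ is a sufficiently large constant. The feasible set is compact, and we choose its lexicographically smallest element. The estimator is

$$
\hat M_k=\frac1G\sum_{g=1}^G\sum_{r=0}^{2k-2}(I-P^{(g)}S_1^{(g)})\cdots(I-P^{(g)}S_r^{(g)})P^{(g)}, \tag{3}
$$

where an empty product is $I$. For both JEMP and $\hat M_k$, entries are truncated to $[-C_M,C_M]$, and the estimate is zero if the constraints are infeasible.

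The norm $\|\cdot\|_*$ is what makes the higher-order terms useful. Multiplication by the pilot error takes an $l_1$-bounded vector of Euclidean length $a\ge\lambda$ to one of length $O\{(\lambda a)^{1/2}\}$. Repeated multiplication therefore gives lengths of order $\lambda^{1/2},\lambda^{3/4},\lambda^{7/8},\ldots$.

## 3. Theoretical Properties

We measure the difficulty of a class $\mathcal F$ by

$$
\mathcal R(\mathcal F)=\inf_{\hat M}\sup_{\mathcal F}\big(\mathbb E|\hat M-M|_\infty^2\big)^{1/2}.
$$

The following condition is assumed throughout.

**Condition 1** *For fixed $0<\epsilon<1$, $A\ge1$ and $C_M\ge2$,*

$$
\log p\le n\le p^{1-\epsilon},\qquad G\le p^A,\qquad 0\le h\le 2C_M,
$$

*and $n$ exceeds a constant depending on $(\epsilon,A,C_M)$.*

Positive constants $c$ and $C$ depend only on $(\epsilon,A,C_M)$ and may change from line to line. Our rates are expressed through

$$
v_0=\Big(\frac{\log p}{nG}\Big)^{1/2},\qquad v_k=v_0\Big(\frac pn\Big)^{k-1/2},\qquad b_k=\Big(\frac{\log p}{n}\Big)^{1-2^{-k}}\qquad(k\ge1).
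$$

The first theorem describes the range in which JEMP cannot be improved.

**Theorem 1** *Assume Condition 1. Set $\nu=(Gh+G^{1/2})^{-1}$, $\lambda_1=C_1(h\lambda+v_0)$ and $\lambda_2=C_1\lambda$, with $C_1$ sufficiently large. Then JEMP has root mean squared $l_\infty$ error at most $C(h\lambda+v_0)$ on $\mathcal U(h)$. Moreover,*

$$
\mathcal R(\mathcal U(h))\ge\mathcal R(\mathcal V(h))\ge c\{v_0+\min(h\lambda,\ p^{-\epsilon/4}v_1)\}.
$$

*Consequently, on both classes, JEMP is minimax rate optimal when $Gh^2\le p^{1-\epsilon/2}/n$. As $n\to\infty$, the minimax risk is $O(v_0)$ if and only if $h=O(G^{-1/2})$.*

The upper bound follows the argument of Lee and Liu (2015), with tuning that depends on $h$. The lower bound shows that their condition $\sum_g\|R^{(g)}\|_{L_1}=O(G^{1/2})$ cannot be weakened in order. The next theorem, our main result, describes what happens with more groups.

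**Theorem 2** *Assume Condition 1 and let*

$$
\psi=\min_{k\ge1}\max(hb_k,\ v_{k-1}).
$$

*Then*

$$
\frac{c\,\psi}{\log p}\le\mathcal R(\mathcal V(h))\le C\psi .
$$

*The upper bound is attained by JEMP or by $\hat M_k$ for a suitable $k\le C$. If $v_{k-1}\le hb_k\le p^{-\epsilon/4}v_k$ for some $k\ge1$, then*

$$
c\,h\Big(\frac{\log p}{n}\Big)^{1-2^{-k}}\le\mathcal R(\mathcal V(h))\le C\,h\Big(\frac{\log p}{n}\Big)^{1-2^{-k}}.
$$

For $k\ge2$, the last condition is equivalent to

$$
(p/n)^{2k-3}\le Gh^2\lambda^{2-2^{2-k}}\le p^{-\epsilon/2}(p/n)^{2k-1}.
$$

Thus $G$ can be multiplied by nearly $(p/n)^2$ along such a plateau without changing the order of the risk. Between plateaus, the risk decreases like $G^{-1/2}$ up to logarithms. The plateau exponents increase to one without reaching it.

The staircase does not require $G>p$. In Table 1, the second plateau and the descent that follows it lie within the range $G\log p=O(n)$ considered by Lee and Liu (2015).

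| Range of $\beta$ | Exponent $\alpha$ |
|---|---|
| $0$ to $0.1$ | $1/2$ |
| $0.1$ to $0.6$ | $0.45+\beta/2$ |
| $0.6$ to $0.8$ | $3/4$ |
| $0.8$ to $1.05$ | $0.35+\beta/2$ |
| $1.05$ to $1.25$ | $7/8$ |
| $1.25$ to $1.375$ | $0.25+\beta/2$ |
| $1.375$ to $1.575$ | $15/16$ |

Table 1: The minimax rate $n^{-\alpha}$ on $\mathcal V(1)$, up to logarithms, for $p=n^{1.1}$ and $G=n^\beta$.

All our lower bounds hold on $\mathcal U(h)$ and on any larger family of distributions. The proof also gives them in probability, with a fixed positive probability of error. The upper bounds assume Gaussian data and known $h$ and $C_M$. We do not know whether the later plateaus are attainable on $\mathcal U(h)$ without the bound on $\|\Sigma^{(g)}\|_{L_1}$.

## 4. Computational Considerations

JEMP is a linear program, whereas the pilot in (2) involves a search over exponentially many submatrices. We now give evidence that the improvement over JEMP has a computational cost. We use the low-degree framework, in which polynomials of logarithmic degree serve as a proxy for efficient algorithms (Kunisky et al., 2019; Schramm and Wein, 2022). Write $\bar h=\min(h,1)$.

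**Theorem 3** *Assume Condition 1, $h\ge G^{-1/2}$ and $\log p\le D\le p^{\epsilon/4}$. There are priors $\Pi_+$ and $\Pi_-$ on $\mathcal V(h)$, an integer $K\ge G\bar h/4$ and a number*

$$
\mu\ge c\,h\,\frac{\log p}{(nD)^{1/2}}
$$

*with the following properties. Under $\Pi_\pm$, the entry $M_{12}$ is distributed as $\pm2\mu\,{\rm Bin}(K,1/2)/K$. Every polynomial $f$ of degree at most $D$ in the data of each group satisfies*

$$
|\mathbb E_+f-\mathbb E_-f|\le p^{-1}\{{\rm Var}_-(f)\}^{1/2},
$$

*where the moments are taken under the corresponding marginal laws of the data. As an estimator of $M_{12}$, any such $f$ has worst-case root mean squared error at least $\mu/3$.*

For $D$ of order $\log p$, the bound is of order $h\lambda$, whatever the polynomial number of groups. On the later plateaus, when $\lambda\to0$, the sign of $\hat M_k$ at entry $(1,2)$ distinguishes the two priors although these polynomials do not. The dependence on $D$ parallels that in sparse principal component analysis (Ding et al., 2024). Theorem 3 is an unconditional statement about polynomials; it does not prove hardness for all polynomial-time algorithms.

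## 5. Least Favorable Examples

We connect variables 1 and 2 through a chain of hidden sparse vectors. The sign of the resulting edge can be detected only by statistics that involve every layer of the chain.

Fix an odd integer $m$ and put $\gamma=\epsilon^2/(400m)$. Choose integer layer sizes $s_0=s_{m+1}=1$ and $1\le s_j\le p^{1-\epsilon/2}$ for $1\le j\le m$. Choose positive link strengths satisfying

$$
\theta_j^2\le\gamma\,\frac{\min(s_{j-1},s_j)}{\max(s_{j-1},s_j)},\qquad j=1,\ldots,m+1. \tag{4}
$$

Assign to layer $j\in\{1,\ldots,m\}$ a collection of $s_j$ bins, each containing $\lfloor(p-2)/(ms_j)\rfloor$ coordinates from $\{3,\ldots,p\}$. All bins are disjoint. The vector $u_j$ has one uniformly chosen nonzero coordinate in each of its bins, with value $\pm s_j^{-1/2}$. All positions and signs are independent, and the signs are symmetric. Let $u_0=e_1$ and $u_{m+1}=\pm e_2$, and define

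$$
\Sigma_\pm=I+\Delta_\pm,\qquad \Delta_\pm=\sum_{j=1}^{m+1}\theta_j(u_{j-1}u_j^{\rm T}+u_ju_{j-1}^{\rm T}),\qquad \delta=\prod_{j=1}^{m+1}\theta_j. \tag{5}
$$

We use two choices of sizes.

**Model 1 (tapered chain).** Let $m=2k-1$, $1\le\ell\le\log p$ and $\kappa=(n/\ell)^{1/2}$. Set

$$
s_j=s_{2k-j}=\lceil\kappa^{2-2^{1-j}}\rceil\quad(0\le j\le k),\qquad \theta_j^2=\theta_{2k+1-j}^2=\gamma s_{j-1}/s_j\quad(1\le j\le k).
$$

The product telescopes to $\delta=\gamma^k/s_k\ge\frac12\gamma^k(\ell/n)^{1-2^{-k}}$. We may also decrease $\theta_1$ to obtain any smaller positive $\delta$.

**Model 2 (flat chain).** Let $m\ge3$ and $s_1=\cdots=s_m=s=\lceil(nD)^{1/2}/\log p\rceil$. Set $\theta_1^2=\theta_{m+1}^2=\gamma/s$, and $\theta_j^2=\gamma$ otherwise. Then $\delta=\gamma^{(m+1)/2}/s$.

In Model 1, the norm constraint requires $\theta_j^2\lesssim s_{j-1}/s_j$, while hiding the larger layer calls for $\theta_j^2\lesssim \ell s_j/n$. Balancing the two gives $s_j=\kappa s_{j-1}^{1/2}$. This is the lower-bound counterpart of the recursion in Section 2.

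To construct the priors $\Pi_\pm$, suppose $h\ge G^{-1/2}$ and put $B=\lceil1/\bar h\rceil\le G$. Form $K=\lfloor G/B\rfloor$ batches of $B$ groups. Independently in each batch, with probability $1/2$, give one uniformly chosen group a fresh draw of $\Sigma_\pm$. All other groups have covariance $I$.

Model 1 yields the following bound, from which the lower bounds in Section 3 follow.

**Proposition 4** *Assume Condition 1 and fix $k\ge1$. For $1\le\ell\le\log p$,*

$$
\mathcal R(\mathcal V(h))\ge c\,v_0+c\min\Big\{h\Big(\frac\ell n\Big)^{1-2^{-k}},\ \frac{e^{-\epsilon\ell/8}}{(nG)^{1/2}}\Big(\frac pn\Big)^{k-1/2}\Big\}.
$$

*Here $c$ and the required lower bound on $n$ may also depend on $k$.*

## Appendix A.

Constants in this appendix may depend on $k$ and $m$. In the proofs of the theorems, both are bounded in terms of $(\epsilon,A,C_M)$. Since $p\ge n$, Condition 1 allows us to take $p$ large.

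### A.1 Lower Bounds

Let $\mathbb P_0$ be the law of one group with covariance $I$. Let $L_\pm$ be the likelihood ratio of one group with covariance $\Sigma_\pm$, averaged over the hidden vectors. Denote by $\chi_D$ the $L^2(\mathbb P_0)$ norm of the projection of $L_+-L_-$ onto polynomials of degree at most $D$. The case $D=\infty$ means no projection and no restriction on the functions considered.

We use the polynomials defined by

$$
Q_{-1}=Q_0=1,\qquad Q_j(y)=Q_{j-1}(y)-y_jQ_{j-2}(y),\qquad Q=Q_{m+1}.
$$

Thus $Q(y)$ is the determinant of a tridiagonal matrix of order $m+2$ with unit diagonal whose opposite off-diagonal entries have products $y_1,\ldots,y_{m+1}$. If $y_j\ge0$ and $\sum_jy_j\le1/2$, induction gives

$$
1-\sum_{i\le j}y_i\le Q_j(y)\le Q_{j-1}(y)\le1. \tag{6}
$$

**Lemma 5** *The priors $\Pi_\pm$ are supported on $\mathcal V(h)$. Under them, $M_{12}$ is distributed as $\pm2\mu\,{\rm Bin}(K,1/2)/K$, where $K\ge G\bar h/4$ and $\mu\ge\bar h\delta/8$. Every $f$ of degree at most $D\le\infty$ in each group, with finite variance under $\Pi_-$, satisfies*

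$$
(\mathbb E_+f-\mathbb E_-f)^2\le\{\exp(G\bar h^2\chi_D^2/2)-1\}{\rm Var}_-(f). \tag{7}
$$

*If $G\bar h^2\chi_D^2\le1$, every estimator of $M_{12}$ of such degree has worst-case root mean squared error at least $\mu/3$.*

**Proof** By (4), each link contributes at most $\gamma^{1/2}$ to an absolute column sum of $\Delta_\pm$, and each column meets at most two links. Hence $\|\Delta_\pm\|_{L_1}\le1/10$ and $\|\Sigma_\pm^{-1}-I\|_{L_1}\le1/9$. Also,

$$
\frac1G\sum_g\|R^{(g)}\|_{L_1}\le\frac2G\sum_g\|\Omega^{(g)}-I\|_{L_1}\le\frac KG\le h.
$$

This proves the support claim.

Write $\Delta_\pm=UJU^{\rm T}$, where $U=(u_0,\ldots,u_{m+1})$ has orthonormal columns and $J$ is symmetric tridiagonal with zero diagonal and off-diagonal entries $\theta_j$. Then $\Sigma_\pm^{-1}=I-UU^{\rm T}+U(I+J)^{-1}U^{\rm T}$. As $m$ is odd, the cofactor formula and (6) give

$$
(\Sigma_\pm^{-1})_{12}=\pm\omega,\qquad\omega=\delta/Q(\theta_1^2,\ldots,\theta_{m+1}^2)\ge\delta .
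$$

The stated law of $M_{12}$ follows with $\mu=\omega K/(2G)$, and $K\ge G/(2B)\ge G\bar h/4$.

Consider first a function $f$ of one batch. Relative to $\mathbb P_0^{\otimes B}$, the batch has density

$$
\frac12+\frac1{2B}\sum_{g=1}^BL_\pm(x^{(g)})\ge\frac12,
$$

where $x^{(g)}$ is the sample of group $g$. In computing $\mathbb E_+f-\mathbb E_-f$, we may replace each $(L_+-L_-)(x^{(g)})$ by its projection. These $B$ projections are independent and centered under $\mathbb P_0^{\otimes B}$. The Cauchy–Schwarz inequality gives

$$
(\mathbb E_+f-\mathbb E_-f)^2\le\frac{\chi_D^2}{4B}\mathbb E_0(f-\mathbb E_-f)^2\le\frac{\chi_D^2}{2B}{\rm Var}_-(f).
$$

Equip the allowed functions of one batch with the inner product $\mathbb E_-(ff')$. The functional $\mathbb E_+$ is represented by $1+\varphi$, where $\varphi\perp1$ and $\|\varphi\|^2\le\chi_D^2/(2B)$. Across independent batches, these representers multiply. The groups outside the batches contribute the factor one. The resulting representer minus one has squared norm at most $\{1+\chi_D^2/(2B)\}^K-1$. Since $K/B\le G\bar h^2$, we obtain (7).

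Finally, suppose $f$ has root mean squared error at most $r$ under both priors. We have $\mathbb E_\pm M_{12}=\pm\mu$ and ${\rm Var}_-(M_{12})\le\mu^2$. If $G\bar h^2\chi_D^2\le1$, then (7) yields

$$
2\mu-2r\le|\mathbb E_+f-\mathbb E_-f|\le\{{\rm Var}_-(f)\}^{1/2}\le r+\mu .
$$

Thus $r\ge\mu/3$. ■

When $D=\infty$, we can apply the last assertion to an estimator truncated to $[-2\mu,2\mu]$. Its error is at most $4\mu$, so it exceeds $\mu/6$ with probability at least $1/192$ at some parameter. This gives the version in probability mentioned in Section 3.

Next, take two independent copies $(u_j)$ and $(u_j')$ of the hidden vectors. Put $\rho_j=u_j^{\rm T}u_j'$ for $1\le j\le m$, and set $\rho_0=\rho_{m+1}=1$. Define

$$
y_j=\theta_j^2\rho_{j-1}\rho_j,\qquad Y=2n\sum_{j=1}^{m+1}|y_j|.
$$

**Lemma 6** *For finite $D\ge1$,*

$$
\chi_\infty^2\le Cn^{m+1}\delta^2\,\mathbb E\Big[e^{Y}\prod_{j=1}^m\rho_j^2\Big],\qquad \chi_D^2\le Cn^{m+1}\delta^2\,\mathbb E\Big[e^{2\sqrt{DY}}\prod_{j=1}^m\rho_j^2\Big].
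$$

**Proof** We start with the Gaussian integral used in second-moment calculations for spiked covariances (see Berthet and Rigollet, 2013). If $\|\Delta\|_2,\|\Delta'\|_2\le1/10$, the likelihood ratios for $I+\Delta$ and $I+\Delta'$ have inner product $\det(I-\Delta\Delta')^{-n/2}$.

For two chains, $U^{\rm T}U'=\Lambda={\rm diag}(\rho_0,\ldots,\rho_{m+1})$, where we temporarily let $\rho_{m+1}=\pm1$ be the product of their terminal signs. Hence

$$
\det(I-\Delta\Delta')=\det(I-J\Lambda)\det(I+J\Lambda)=Q(y)^2.
$$

The ratios $r_j=Q_{j-1}/Q_j$ satisfy $r_0=1$ and $r_j=(1-y_jr_{j-1})^{-1}$. By induction, their power series have nonnegative coefficients. They converge absolutely when $\sum_j|y_j|\le1/2$, because (6) gives $0\le y_jr_{j-1}<1$ for nonnegative $y$. In particular, $Q$ does not vanish on this region and is positive there. The inner product is therefore

$$
\Phi(y)=Q(y)^{-n}=\sum_\alpha c_\alpha y^\alpha,\qquad c_\alpha\ge0.
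$$

By (6), $\Phi(z)\le\exp(2n\sum_jz_j)$ for nonnegative $z$ in this region. Note that (4) gives $\sum_j|y_j|\le(m+1)\gamma\le1/4$.

In $\|L_+-L_-\|^2$, the terms with even $\alpha_{m+1}$ cancel. The variables $\rho_1,\ldots,\rho_m$ are independent and symmetric, so a remaining term has nonzero mean only if every $\alpha_j+\alpha_{j+1}$ is even. Thus all the $\alpha_j$ must be odd.

For $0<t\le1$, replacing $\Delta$ by $t\Delta$ amounts to replacing an observation $x$ by $t^{1/2}x+(1-t)^{1/2}z$ with independent standard normal $z$. This multiplies the Hermite component of degree $d$ of the likelihood ratio by $t^{d/2}$, and changes the inner product to $\Phi(ty)$. Comparing coefficients, for $D\le\infty$ we obtain

$$
\chi_D^2=4\sum_{\substack{\text{all }\alpha_j\text{ odd}\\ \sum_j\alpha_j\le D/2}}c_\alpha\,\mathbb E\prod_j|y_j|^{\alpha_j}. \tag{8}
$$

If $z_j\ge0$, $\sum_jz_j\le1/4$ and $n\ge4(m+1)$, then

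$$
\sum_{\text{all }\alpha_j\ge1}c_\alpha z^\alpha\le\Big(\prod_j\frac{z_j}{z_j+1/n}\Big)\Phi\Big(z_1+\frac1n,\ldots,z_{m+1}+\frac1n\Big)\le C\Big(\prod_jnz_j\Big)e^{2n\sum_jz_j}.
$$

Take $z_j=|y_j|$ and use $\prod_j|y_j|=\delta^2\prod_{j=1}^m\rho_j^2$ to obtain the first assertion.

For the second, take $z_j=t|y_j|$ with $t=\min(1,D/Y)$. The degree restriction in (8) allows this substitution at the cost of a factor $t^{-D}$. It remains to note that $t^{-D}e^{tY}\le e^{2\sqrt{DY}}$. This is immediate if $Y\le D$, and otherwise follows from $1+\log(Y/D)\le2(Y/D)^{1/2}$. ■

Let $N_j$ count the bins in which $u_j$ and $u_j'$ select the same coordinate. Write $s_j\rho_j=N_j^{1/2}Z_j$, with $Z_j=0$ if $N_j=0$. For the two endpoints, set $N_j=Z_j=1$. Finally, put $\tau_j=s_j^2p^{-1+\epsilon/2}$.

**Lemma 7** *For $1\le j\le m$ and $0\le a\le(\epsilon/4)\log p$,*

$$
\mathbb E\big[\rho_j^2\exp\{Z_j^2/4+aN_j1(N_j>\tau_j)\}\big]\le Ce^a/p .
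$$

**Proof** Given $N_j>0$, the variable $Z_j$ is a normalized sum of independent signs. Its even moments are at most those of a standard normal variable, so $\mathbb E(Z_j^2e^{Z_j^2/4}\mid N_j)\le3$.

The count $N_j$ is binomial with mean $w\le2ms_j^2/p$, and ${\rm pr}(N_j=t)\le w^t/t!$. Since $(t-1)!\ge(t/e)^{t-1}$ for $t\ge1$,

$$
\mathbb E\big[N_je^{aN_j1(N_j>\tau_j)}\big]\le w+e^aw\sum_{t\ge1,\ t>\tau_j}\Big(\frac{e^{1+a}w}{t}\Big)^{t-1}\le3e^aw .
$$

The last step uses $e^{1+a}w/\tau_j\le2em\,p^{-\epsilon/4}\le1/2$. The result follows from $\rho_j^2=N_jZ_j^2/s_j^2$. ■

**Proof [Proof of Proposition 4]** For the first term, give all groups the covariance $I+a(e_1e_j^{\rm T}+e_je_1^{\rm T})$, where $j\in\{2,\ldots,p\}$ and $a=c_0v_0$ with $c_0$ small. These parameters belong to $\mathcal V(0)$, and their common structures are separated by at least $a$. Their Kullback–Leibler divergences from the identity model are at most $nGa^2=c_0^2\log p$. Fano's inequality gives $\mathcal R(\mathcal V(h))\ge cv_0$. This also proves the proposition when $h<G^{-1/2}$, since its second term is then at most $ch\lambda\le cv_0$.

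Suppose now that $h\ge G^{-1/2}$, and use Model 1. Its layer sizes are at most $2n\le p^{1-\epsilon/2}$. Consider a link with strength $\theta$ and corresponding variable $y$. Let $j\in\{1,\ldots,m\}$ be its layer nearer the middle, and let $i$ be its other layer. By construction,

$$
\theta^2\le\gamma s_i/s_j,\qquad\kappa^2s_i\le2s_j^2.
$$

If $N_j>\tau_j$, use $|\rho_i|\le1$ and $|\rho_j|\le N_j/s_j$ to get

$$
n|y|\le\gamma\ell\kappa^2s_iN_j/s_j^2\le2\gamma\ell N_j.
$$

If $N_j\le\tau_j$, use $|\rho_i|\le s_i^{-1/2}|Z_i|$ and $|\rho_j|\le p^{-1/2+\epsilon/4}|Z_j|$ to get

$$
n|y|\le\gamma(2n\ell)^{1/2}p^{-1/2+\epsilon/4}|Z_iZ_j|\le\frac\gamma2(Z_i^2+Z_j^2).
$$

Here we used $n\le p^{1-\epsilon}$ and $\ell\le\log p$. Each layer belongs to at most two links, so

$$
Y\le2\gamma\sum_{j=0}^{m+1}Z_j^2+8\gamma\ell\sum_{j=1}^mN_j1(N_j>\tau_j).
$$

The layers are independent. Lemmas 6 and 7, with $a=8\gamma\ell$, therefore give

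$$
\chi_\infty^2\le Cn^{m+1}p^{-m}e^{\epsilon\ell/4}\delta^2.
$$

Decrease $\theta_1$, if necessary, so that

$$
\delta=\min\Big\{\frac{\gamma^k}{s_k},\ \frac{c_1e^{-\epsilon\ell/8}(p/n)^{k-1/2}}{\bar h(nG)^{1/2}}\Big\}.
$$

Since $m=2k-1$, a sufficiently small $c_1$ ensures $G\bar h^2\chi_\infty^2\le1$. Lemma 5 gives $\mathcal R(\mathcal V(h))\ge\bar h\delta/24$. As $\bar h\ge h/(2C_M)$, the proposition follows. ■

Taking $\ell=1$ and $\ell=\log p$ in Proposition 4 gives, respectively,

$$
\mathcal R(\mathcal V(h))\ge\frac{c\min(hb_k,v_k)}{\log p},\qquad\mathcal R(\mathcal V(h))\ge c\min(hb_k,p^{-\epsilon/4}v_k). \tag{9}
$$

### A.2 Upper Bounds

**Lemma 8** *Put $[x]=|x|_2+\lambda|x|_1$. For symmetric $H$ and all vectors $x,y$,*

$$
|x^{\rm T}Hy|\le5\|H\|_*\big(|x|_1[y]+[x]|y|_1\big).
$$

**Proof** We use a block decomposition familiar from compressed sensing (Candès et al., 2006). For $x\ne0$, let $s=\min(\lceil|x|_1^2/|x|_2^2\rceil,\lceil\lambda^{-2}\rceil)$. Order its coordinates by decreasing magnitude and split them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\Gamma_x=|x|_2+s^{-1/2}|x|_1$. The choice of $s$ gives

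$$
\Gamma_x\le2[x],\qquad s^{1/2}\Gamma_x\le(1+\sqrt2)|x|_1.
$$

Do the same for $y\neq0$, with block size $t$. Each pair of blocks is supported on at most $s+t\le2\lceil\lambda^{-2}\rceil$ coordinates. Hence $|x^{\rm T}Hy|\le\|H\|_*(s^{1/2}+t^{1/2})\Gamma_x\Gamma_y$, which proves the claim. ■

**Lemma 9** *Suppose $H$ and $P$ are symmetric, $\|H\|_*\le C\lambda$, and $\|H\|_{L_1}$, $\|P\|_{L_1}$ and $|z|_1$ are bounded by $C$. For every fixed $r\ge0$,*

$$
|(PH)^rz|_2\le C\lambda^{1-2^{-r}}.
$$

**Proof** Put $z_r=(PH)^rz$ and $w=Hz_r$. Both have bounded $l_1$ norm. Lemma 8 gives

$$
|w|_2^2=w^{\rm T}Hz_r\le C\lambda(|z_r|_2+|w|_2+\lambda).
$$

Therefore $|z_{r+1}|_2\le C|w|_2\le C\{(\lambda|z_r|_2)^{1/2}+\lambda\}$. The result follows by induction, since $\lambda\le1$. ■

**Lemma 10** *Assume Condition 1 and fix $k\ge2$. If $G\ge(\log p)^{4k}$, then on $\mathcal V(h)$,*

$$
\big(\mathbb E|\hat M_k-M|_\infty^2\big)^{1/2}\le C(hb_k+v_{k-1}).
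$$

**Proof** We first show that the truth is feasible in (2) with probability at least $1-p^{-A-1}$. For the average constraint, this follows from Bernstein's inequality and a union bound over entries.

For the individual constraints, recall that the sample covariance $S$ of $n'$ observations from $N(0,\Sigma)$ in dimension $d$ satisfies

$$
\|S-\Sigma\|_2\le C\|\Sigma\|_2\Big\{\Big(\frac{d+u}{n'}\Big)^{1/2}+\frac{d+u}{n'}\Big\}
$$

with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to every group and every index set of size $d\le2\lceil\lambda^{-2}\rceil$, with $u=(2A+4)d\log p$. Since $d\lambda^2\le4$, the bound is at most $C\lambda d^{1/2}$. A union bound proves feasibility.

Because of truncation, the exceptional event contributes at most $Cp^{-(A+1)/2}\le Cv_0$ to the root mean squared error. We now condition on a pilot sample for which the truth is feasible. Truncation can only reduce the error, so we analyze (3) directly.

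*Bias.* Define

$$
F^{(g)}=\tilde\Sigma^{(g)}-\Sigma^{(g)},\qquad\bar F=\frac1G\sum_gF^{(g)},\qquad H^{(g)}=F^{(g)}-\bar F.
$$

All these matrices have bounded $L_1$ norm. By (2), $|\bar F|_\infty\le Cv_0$ and $\|H^{(g)}\|_*\le C\lambda$. The identity $\Sigma^{(g)}-\Sigma^{(g')}=\Sigma^{(g)}(R^{(g')}-R^{(g)})\Sigma^{(g')}$, applied to the truth and to the pilot, gives

$$
\frac1G\sum_g\|H^{(g)}\|_{L_1}\le4C_M^2h. \tag{10}
$$

Drop the superscript $g$. Since the folds are independent and $I-P\Sigma=PF$, the conditional mean of one group's contribution to (3) is

$$
\sum_{r=0}^{2k-2}(I-P\Sigma)^rP=\Omega-(PF)^{2k-1}\Omega .
$$

Substitute $F=H+\bar F$. Each product containing $\bar F$ has elementwise norm at most $Cv_0$, because all its other factors are symmetric with bounded $L_1$ norm. The $(i,j)$ entry of the remaining product is $x^{\rm T}Hy$, where

$$
x=(PH)^{k-1}Pe_i,\qquad y=(PH)^{k-1}\Omega e_j.
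$$

As $k\ge2$, we have $|x|_1+|y|_1\le C\|H\|_{L_1}$. Lemma 9 gives $[x]+[y]\le C\lambda^{1-2^{1-k}}$. By Lemma 8,

$$
|x^{\rm T}Hy|\le C\|H\|_{L_1}\lambda^{2-2^{1-k}}=C\|H\|_{L_1}b_k.
$$

Averaging and using (10), we bound the conditional bias by $C(hb_k+v_0)$.

*Fluctuation.* Fix an entry and let $\xi_g$ be the centered contribution of group $g$. Put $W_t=S_t-\Sigma$. Expanding (3) writes $\xi_g$ as a bounded number of terms

$$
a^{\rm T}W_{t_1}A_1W_{t_2}\cdots A_{r-1}W_{t_r}b,\qquad1\le r\le2k-2.
$$

The folds in each term are distinct. Given the pilot, the vectors $a,b$ and matrices $A_i$ are fixed, with bounded Euclidean and spectral norms. Gaussian fourth moments give, for fixed $a$ and $z$,

$$
\mathbb E|W_tz|_2^2\le C(p/n)|z|_2^2,\qquad\mathbb E(a^{\rm T}W_tz)^2\le C|a|_2^2|z|_2^2/n.
$$

Successive conditioning yields $(\mathbb E\xi_g^2)^{1/2}\le\sigma$, where $\sigma=Cn^{-1/2}(p/n)^{k-3/2}$.

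We use two standard moment bounds, valid for $q\ge2$. A polynomial $\xi$ of degree $d$ in Gaussian variables satisfies $\|\xi\|_{L^q}\le q^{d/2}\|\xi\|_{L^2}$ (Janson, 1997). Independent centered variables satisfy

$$
\Big\|\sum_g\xi_g\Big\|_{L^q}\le C\Big\{q^{1/2}\Big(\sum_g\mathbb E\xi_g^2\Big)^{1/2}+q\Big(\sum_g\mathbb E|\xi_g|^q\Big)^{1/q}\Big\}
$$

with an absolute constant (Pinelis, 1994). Here $d\le4k-4$. Taking $q=\log p$, so that $G^{1/q}\le e^A$, we obtain

$$
\Big\|\frac1G\sum_g\xi_g\Big\|_{L^q}\le C\sigma\Big\{\Big(\frac{\log p}{G}\Big)^{1/2}+\frac{(\log p)^{2k-1}}G\Big\}\le Cv_{k-1}.
$$

Taking the maximum over $p^2$ entries costs a factor at most $p^{2/q}=e^2$. Combining this with the bias bound proves the lemma. ■

### A.3 Proofs of the Theorems

**Proof [Proof of Theorem 1]** Put $W^{(g)}=\hat\Sigma^{(g)}-\Sigma^{(g)}$ and $\bar W=G^{-1}\sum_gW^{(g)}$. By Bernstein's inequality, with probability at least $1-p^{-A-1}$,

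$$
\max_g|W^{(g)}|_\infty\le C\lambda,\qquad|\bar W|_\infty\le Cv_0.
$$

The exceptional event again contributes at most $Cv_0$. On the displayed event, the truth is feasible in (1) for large $C_1$, since

$$
\frac1G\sum_gW^{(g)}\Omega^{(g)}=\bar WM+\frac1G\sum_gW^{(g)}R^{(g)}.
$$

The program separates over columns. If $\hat m$ and $\hat r^{(g)}$ are the $j$th columns of its solution, comparison with the truth gives $|\hat m|_1+\nu\sum_g|\hat r^{(g)}|_1\le C_M+1$. Hence $|\hat m|_1\le C$ and $G^{-1}\sum_g|\hat r^{(g)}|_1\le C(h+G^{-1/2})$.

Let $d^{(g)}=\hat\Sigma^{(g)}(\hat m+\hat r^{(g)})-e_j$, with average $\bar d$. Then

$$
\hat m-Me_j=M(\bar d-\bar W\hat m)+\frac1G\sum_g\big\{R^{(g)}(d^{(g)}-W^{(g)}\hat m)-\Omega^{(g)}W^{(g)}\hat r^{(g)}\big\}.
$$

Since $|\bar d|_\infty\le\lambda_1$ and $|d^{(g)}|_\infty\le\lambda_2$, the right side has $l_\infty$ norm at most $C(h\lambda+v_0)$.

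The lower bound follows from Proposition 4 and (9) with $k=1$. The inequality $h\lambda\le p^{-\epsilon/4}v_1$ is equivalent to $Gh^2\le p^{1-\epsilon/2}/n$, which proves optimality in that range. Finally, $p^{-\epsilon/4}v_1\ge p^{\epsilon/4}v_0$ and $h\lambda=hG^{1/2}v_0$. Thus a risk of order $v_0$ forces $hG^{1/2}$ to be bounded. The converse follows from the upper bound. ■

**Proof [Proof of Theorem 2]** The sequence $b_k$ is nonincreasing, and $v_k$ increases to infinity. Let $k_*$ be the smallest $k\ge1$ with $hb_k\le v_k$. Both $hb_k$ for $k<k_*$ and $v_{k-1}$ for $k>k_*$ are at least $\max(hb_{k_*},v_{k_*-1})$. Hence

$$
\psi=\max(hb_{k_*},v_{k_*-1}).
$$

If $k_*=1$, Theorem 1 gives the upper bound. If $k_*\ge2$, then $v_{k_*-1}<hb_{k_*-1}\le2C_M\lambda$, so

$$
p^{\epsilon(2k_*-3)}\le(p/n)^{2k_*-3}\le4C_M^2G\le4C_M^2p^A.
$$

Thus $k_*\le C$ and $G\ge cp^\epsilon\ge(\log p)^{4k_*}$. Lemma 10 gives the upper bound in this case.

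For the lower bound, note that $hb_{k_*}=\min(hb_{k_*},v_{k_*})$. If $k_*\ge2$, we also have $v_{k_*-1}=\min(hb_{k_*-1},v_{k_*-1})$. The first inequality in (9), together with $\mathcal R(\mathcal V(h))\ge cv_0$, gives $\mathcal R(\mathcal V(h))\ge c\psi/\log p$.

Under the plateau condition, $v_{k-1}\le2C_M\lambda$, which bounds $k$ as above. Moreover, $\psi\le hb_k$, while the second inequality in (9) gives $\mathcal R(\mathcal V(h))\ge chb_k$. ■

**Proof [Proof of Theorem 3]** Use Model 2 with the smallest odd $m\ge3$ such that $3m\epsilon/4\ge A+4$. Since $nD\ge(\log p)^2$,

$$
s\le2(nD)^{1/2}/\log p.
$$

It follows that $s\le p^{1/2}$ and $\tau_j<1$ for $1\le j\le m$. In particular, $N_j1(N_j>\tau_j)=N_j$.

Put $N=\sum_{j=1}^mN_j$. The interior links contribute at most $\gamma N^2/s^2$ to $\sum_j|y_j|$, and the two end links contribute at most $\gamma N/s^2$. Therefore

$$
Y\le4\gamma nN^2/s^2,\qquad2(DY)^{1/2}\le4\gamma^{1/2}N\log p\le\frac\epsilon4N\log p.
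$$

Lemmas 6 and 7, with $a=(\epsilon/4)\log p$, yield

$$
\chi_D^2\le Cn^{m+1}p^{-m+m\epsilon/4}\le Cp^{1-3m\epsilon/4}\le Cp^{-A-3}.
$$

Thus $G\bar h^2\chi_D^2\le Cp^{-3}$, and the factor in braces in (7) is at most $p^{-2}$. All assertions now follow from Lemma 5, since

$$
\mu\ge\frac{\bar h\gamma^{(m+1)/2}}{8s}\ge c\,h\,\frac{\log p}{(nD)^{1/2}}.
$$

■
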